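# On Unmixing a Simplex: Optimal Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmixing is the task of recovering a simplex in $\mathbb R^d$ from random convex combinations of its vertices. For uniform samples and total variation error $\varepsilon$, the sample complexity was known to lie between $d/\varepsilon$ and $d^2\log(d/\varepsilon)/\varepsilon$. The upper bound uses an estimator with no known efficient implementation, and finding a polynomial-time algorithm with a moderate dependence on $d$ has been posed as an open problem. We prove that the sample complexity is $\Theta(d^2/\varepsilon)$ and that a polynomial-time algorithm attains it. The algorithm can be described through a decomposition introduced to study Mixup, which reads a random convex combination as one endpoint, shrunk towards the mean, plus a centered perturbation. This description applies twice. Where the weight of a vertex is large, observations are noisy copies of that vertex and can be denoised. Where the weight vanishes, the centering lets a convex program locate the opposite facet at rate $d/n$. For Dirichlet weights with any parameter $\alpha$, the same algorithm locates every facet at rate $(d/n)^{1/\alpha}$.

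## 1 Introduction

Many measurements are mixtures of a few unknown sources. A pixel of a hyperspectral image mixes the spectra of several materials, and a tissue sample mixes the expression profiles of several cell types. Such data fill a simplex whose vertices are the sources. In the basic model of this situation, we observe $n$ independent uniform points of an unknown simplex in $\mathbb R^d$ and must estimate the simplex in total variation. High dimension makes this hard: with polynomially many observations, none is close to a vertex.

Frieze et al. (1996) asked whether a simplex can be learned efficiently. Anderson et al. (2013) gave a polynomial-time algorithm, whose guarantee requires a sample size of order $d^{22}$ or more, as reported by Saberi et al. (2023, 2025). Najafi et al. (2021) showed that $O(d^2\log(d/\varepsilon)/\varepsilon)$ observations suffice for the maximum likelihood estimator. That estimator is the smallest simplex containing the data, and no efficient way to compute it is known. Saberi et al. (2025) proved a lower bound of order $d/\varepsilon$. Two questions remain. What is the true sample complexity? And, as Saberi et al. (2023, 2025) ask, can a polynomial-time algorithm have a reasonable dependence on $d$? Table 1 summarizes these results.

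We answer both questions, and describe our algorithm with an idea from the theory of data augmentation. Mixup (Zhang et al., 2018) trains a model on random convex combinations of examples. Carratino et al. (2020) rewrote such a combination as its dominant endpoint, shrunk towards the mean, plus a centered perturbation, and pointed out that the shrinkage should be undone afterwards. A uniform point of a simplex is a Mixup of its $d+1$ vertices, so the same description applies, with the endpoints now unknown. Our results are the following.

- We show that $O(d^2)$ observations suffice to remove the perturbation and find the line from the mean to every vertex.
- We show that following this line backwards, to the boundary of the data, locates the opposite facet with error $O(d/n)$. For Dirichlet weights of parameter $\alpha$ the error is $O((d/n)^{1/\alpha})$.
- We deduce a polynomial-time algorithm with expected total variation error $O(d^2/n)$, for every simplex and with no logarithmic factor.
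- We prove a matching lower bound for all estimators.

| Reference | Sample size | Polynomial time |
|---|---|---|
| Anderson et al. (2013) | $\mathrm{poly}(d,1/\varepsilon)$, degree at least 22 in $d$ | ✓ |
| Najafi et al. (2021) | $O(d^2\log(d/\varepsilon)/\varepsilon)$ | |
| Saberi et al. (2025), lower bound | $\Omega(d/\varepsilon)$ | – |
| This paper | $\Theta(d^2/\varepsilon)$ | ✓ |

*Table 1: Learning a simplex in $\mathbb R^d$ to total variation error $\varepsilon$ from uniform samples.*

Section 2 defines the model and Section 3 gives the decomposition. Section 4 presents the algorithm, its guarantees and the lower bound. Section 5 discusses earlier work and limitations. All proofs are in the Appendix.

## 2 Notations and setting

**Notations.** We write $K=d+1\ge2$ and $[K]=\{1,\dots,K\}$. In $\mathbb R^K$, $\mathbf 1$ is the vector of ones and $e_1,\dots,e_K$ is the standard basis. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The vector $u\circ u$ has entries $u_l^2$, and $u_{-i}$ is $u$ with entry $i$ removed. We set
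$$\|h\|_*=\|h\|+|\langle\mathbf 1,h\rangle| ,$$
and $\xi_-=\max(-\xi,0)$ for real $\xi$. The law $\mathrm{Gamma}(\alpha)$ has shape $\alpha$ and scale 1. The letters $c,C$ denote positive constants that depend only on $\alpha$ unless stated otherwise, and may change from line to line.

**Learning problem.** Let $S\subset\mathbb R^d$ be a simplex with affinely independent vertices $v_1,\dots,v_K$ and centroid $\bar v$. Its barycentric coordinates are the affine functions $\beta_i$ with $\beta_i(v_i)=1$ and $\beta_i(v_l)=0$ for $l\neq i$. Thus $S=\{x:\beta_i(x)\ge0\text{ for all }i\}$. We observe $n$ independent copies of
$$x=\sum_{l=1}^K w_lv_l,\qquad w\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\tag{1}$$
where $\alpha>0$ is fixed and known. The main case is $\alpha=1$, where $x$ has the uniform law $P_S$ on $S$. We then measure the error of a simplex $\hat S$ by
$$\mathrm{TV}(P_{\hat S},P_S)=1-\frac{\mathrm{vol}(S\cap\hat S)}{\max(\mathrm{vol}\,S,\mathrm{vol}\,\hat S)}.\tag{2}$$
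Running time counts operations on real numbers, including square roots and draws of Gamma variables.

**Mixup.** For $K=2$, model (1) is the Mixup combination $\lambda v_1+(1-\lambda)v_2$ with $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. For general $K$, our task is to recover $K$ hidden points from their Mixup.

## 3 Observations as perturbed vertices

The next statement is the analogue for model (1) of Theorem 1 of Carratino et al. (2020). It rests on classical properties of the Dirichlet distribution. Let $A$ be the invertible $K\times K$ matrix with columns $(v_l,1)$.

**Theorem 1.** *Fix $i\in[K]$ and let $\theta=w_i$. Then*
$$x=\bar v+\frac{K\theta-1}{K-1}\,(v_i-\bar v)+\delta_i,\qquad \mathbb E[\delta_i\mid\theta]=0.\tag{3}$$
*Let $G\sim\mathrm{Gamma}(K\alpha)$ be independent of $x$. The lifted observation $X=G\cdot(x,1)$ equals $As$, where $s=Gw$ has independent $\mathrm{Gamma}(\alpha)$ entries. In particular,*
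$$X=\mathbb EX+(s_i-\alpha)(v_i,1)+\Delta_i,\tag{4}$$
*where $\Delta_i$ is centered and independent of $s_i$.*

Up to a centered perturbation, an observation therefore lies on the line through $\bar v$ and $v_i$. We use both ends of this line.

At one end, $s_i$ is the dominant weight and has size about $\log K$. The observation is then a shrunk copy of $v_i$, under a perturbation made of $K-1$ independent terms of unit size. This weak signal is enough to start a denoising iteration.

At the other end, $\theta=0$ and the line meets the facet opposite $v_i$ at its centroid. The observations near that facet are spread around the centroid by a centered perturbation. A hyperplane through the centroid therefore cannot tilt much, in any direction, without cutting some of them off.

## 4 Undoing the perturbation and the shrinkage

Given three independent lifted observations, we call $z=X-(X'+X'')/2$ a *contrast*. Contrasts are exactly centered. The algorithm uses two small constants $\eta$ and $\zeta$, which are fixed in the proofs, and the parameters
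$$\kappa=\tfrac32\alpha,\qquad \Lambda=1+\log K,\qquad R_0=(2+4\sqrt\kappa)\sqrt K/\Lambda,$$
$$T=\lceil5\log(R_0/\zeta)\rceil,\qquad M=\lfloor n/(6T+20)\rfloor,\qquad \iota=\tfrac12n^{-1-4/\alpha}.$$

**Algorithm 1.**

1. *Split.* From disjoint parts of the sample, form batches $B_{\rm seed},B_0,\dots,B_{T+1}$ of $M$ contrasts each, and the average $\bar x$ of $M$ observations. Let $\mathcal N$ index the remaining observations, so that $|\mathcal N|\ge n/2$. Define
$$\hat\Sigma=\frac1{\kappa M}\sum_{z\in B_0}zz^\top,\qquad Q_k(u)=\frac1{\kappa M}\sum_{z\in B_k}\langle u,z\rangle^2z .$$
2. *Denoise.* For each $z\in B_{\rm seed}$, start from $u=\hat\Sigma^{-1}z$. For $k=1,\dots,T$, replace $u$ by $\hat\Sigma^{-1}Q_k(u)$, rescaled by a positive factor so that $u^\top\hat\Sigma u=1$. Then set $a=Q_{T+1}(u)$.
3. *Select.* Scan the resulting pairs $(u,a)$. Keep a pair if $\langle u,a\rangle\ge1-\eta^2$ and $\langle u,a'\rangle\le1/2$ for every $a'$ kept earlier.
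4. *Extrapolate.* For each kept $a$, find a feasible point $\varphi\in\mathbb R^K$, with value within $\iota$ of the optimum, for the convex program
$$\text{minimize }\ \Phi(\varphi)=-\min_{j\in\mathcal N}\langle\varphi,(x_j,1)\rangle\quad\text{subject to}\quad\langle\varphi,(\bar x,1)\rangle=0,\ \ \langle\varphi,a\rangle=1,\ \ \varphi^\top\hat\Sigma\varphi\le25.\tag{5}$$
Set $\hat f(x)=\langle\varphi,(x,1)\rangle+\Phi(\varphi)$.
5. *Output* the functions $\hat f$ and the set $\hat S$ on which they are all nonnegative. If a step is undefined or $\hat S$ is not a simplex, let $\hat S$ be an arbitrary simplex.

Each kept $a$ estimates one of the vectors $(v_i,1)$. Step 4 moves from $\bar x$ away from this vertex and returns a hyperplane supporting the data where the ray leaves their convex hull. The quadratic constraint serves only to bound the running time.

The algorithm does not depend on the choice of coordinates. Apply $A^{-1}$ to the vectors $z$, $(x,1)$ and $a$, and apply $A^\top$ to $u$ and $\varphi$. Every inner product is preserved and every step keeps its form. In these *canonical coordinates*, $(x,1)$ becomes $w$, the lifted observation becomes $s$, the vertex $(v_i,1)$ becomes $e_i$, and the constant function 1 is represented by $\mathbf 1$. The next three lemmas are stated in these coordinates.

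**Lemma 2.** *A contrast has independent centered entries, and for all $u\in\mathbb R^K$,*
$$\mathbb E\,zz^\top=\kappa I,\qquad \mathbb E\,\langle u,z\rangle^2z=\kappa\,u\circ u.$$

Step 2 thus approximately squares the entries of $u$, which amplifies the dominant weight. Let $m$ be $K$ times the canonical coordinates of $(\bar x,1)$, so that $\mathbb Em=\mathbf 1$ and $\langle\mathbf 1,m\rangle=K$.

**Lemma 3.** *For every $\eta\in(0,1/100]$ there are $\zeta\in(0,\eta]$ and $C$, depending only on $\alpha$ and $\eta$, such that the following holds with probability at least $1-1/(2n)$ when $n\ge CK^2$. Step 3 keeps exactly $K$ pairs, they can be numbered so that $\|a^{(i)}-e_i\|\le5\eta$ for all $i$, and*
$$\|\hat\Sigma-I\|\le\zeta,\qquad\|m-\mathbf 1\|\le\zeta .$$

This constant accuracy is all that Step 4 needs. Let $p^{(i)}=\frac K{K-1}(\mathbf 1-e_i)$, which is $K$ times the centroid of the facet opposite $e_i$.

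**Lemma 4.** *There is $\eta_0>0$, depending only on $\alpha$, with the following property. Let $i\in[K]$, $t\ge0$ and $N\ge C(K+t)$, and let $w^1,\dots,w^N$ be independent copies of $w$. Call $\psi\ne0$ admissible if*

- *$\langle\psi,w^j\rangle\ge0$ for all $j$, and*
- *$\langle\psi,p\rangle\le0$ for some $p$ with $p_i=0$ and $\|p-p^{(i)}\|\le\eta_0$.*

*With probability at least $1-e^{-K-t}$, every admissible $\psi$ satisfies*
$$\psi_i>0\qquad\text{and}\qquad\|\psi/\psi_i-e_i\|_*\le C\Big(\frac{K+t}N\Big)^{1/\alpha}.$$

Combining the two lemmas gives the main guarantee. The normalization by $K$ is natural because $\mathbb E\,K\beta_i(x)=1$.

**Theorem 5.** *Let $t\ge0$ and $n\ge C(K^2+t)$. Algorithm 1 can be run in $O(n^2K+nK^4\log n)$ operations. For every simplex, with probability at least $1-e^{-t}-1/n$, it returns $K$ affine functions which, after renumbering and multiplication by positive scalars, satisfy*
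$$\max_{i\in[K]}\ K\Big(\mathbb E_x\big(\hat f_i(x)-\beta_i(x)\big)^2\Big)^{1/2}\le C\Big(\frac{K+t}n\Big)^{1/\alpha}.$$

For uniform samples, the total variation error is controlled by the sum of the $K$ facet errors.

**Corollary 6.** *Let $\alpha=1$. For all $d,n\ge1$, every simplex $S\subset\mathbb R^d$ and all $t\ge0$, we have $\mathrm{TV}(P_{\hat S},P_S)\le Cd(d+t)/n$ with probability at least $1-e^{-t}-1/n$. Moreover,*
$$\mathbb E\,\mathrm{TV}(P_{\hat S},P_S)\le C\,\frac{d^2}n .$$

No estimator does better, whatever its running time.

**Theorem 7.** *Let $\alpha=1$ and $d,n\ge1$. For every estimator $\hat P$, possibly randomized and allowed to output any probability measure, there is a simplex $S\subset\mathbb R^d$ such that, with probability at least $1/4$,*
$$\mathrm{TV}(\hat P,P_S)\ge c\min(1,d^2/n).$$

The minimax expected error is therefore of order $\min(1,d^2/n)$. For $\varepsilon$ below an absolute constant, $\Theta(d^2/\varepsilon)$ observations are necessary to reach error $\varepsilon$ with probability $0.9$, and they suffice in polynomial time.

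## 5 Discussion

**Comparison with related work.** The reading of a convex combination as shrinkage plus centered noise is that of Carratino et al. (2020), who use it to identify the regularizer implicit in Mixup training. Several other ingredients also have precedents.

The Gamma lift, which turns the problem into independent component analysis (ICA), is due to Anderson et al. (2013). They also use a third-moment iteration that squares coordinates, in the line of Frieze et al. (1996) and Hyvärinen (1999). Data points serve as starting vectors for related iterations in Anandkumar et al. (2017) and in Qu et al. (2014), who also finish with a linear program. Yurochkin et al. (2019) estimate vertices by extrapolating shrunken cluster centers. In fixed dimension, the rate $n^{-1/\alpha}$ is classical for linear programming estimators in regression with one-sided errors (Smith, 1994). Our lower bound controls mutual information through a reference density, as in Yang and Barron (1999).

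The new parts are the reduction of each facet to the program (5), the analysis of both stages without logarithmic loss in the dimension, and the lower bound.

**Why moments are not enough.** Empirical moments fluctuate at rate $n^{-1/2}$. Efficient ICA methods reach an error of order $\sqrt{d/n}$ per column (Auddy and Yuan, 2023). Even facet errors of that size, inserted in the proof of Corollary 6, would give a sample size of order $d^3/\varepsilon^2$. We use moments only to reach constant accuracy. The final precision comes from the $O(d)$ observations closest to each facet.

**Where the logarithms go.** Step 2 uses $O(\log K)$ fresh batches and a union bound over all seeds. Together these cost a factor $\log K$ in accuracy. The dominant weight of a good seed is of order $\log K$, and this pays for the loss.

**Scope.** We assume noiseless observations and a known $\alpha$, and we prove optimality only for $\alpha=1$. The version with additive Gaussian noise studied by Saberi et al. (2023, 2025) is not covered. The constants are not optimized, and we report no experiments.

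## 6 Conclusions

A simplex in $\mathbb R^d$ can be learned from $\Theta(d^2/\varepsilon)$ uniform samples, and requiring polynomial time changes this number by at most a constant factor. Both stages of the algorithm can be interpreted by viewing an observation as a shrunk vertex under a centered perturbation. A natural next question is whether statistical and computational efficiency remain compatible when the observations are noisy.

# Appendix

## A Proofs

We use three published results.

- *Matrix Bernstein inequality* (Tropp, 2012). If $Y_j$ are independent centered symmetric $K\times K$ matrices with $\|Y_j\|\le B$ and $\|\sum_j\mathbb EY_j^2\|\le V$, then $\Pr(\|\sum_jY_j\|\ge y)\le2K\exp(-y^2/(2V+2By/3))$.
- *Net theorem* (Haussler and Welzl, 1987; Blumer et al., 1989). For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, for any law on $\mathbb R^{K-1}$, a sample of at least $C_\gamma(K+t)$ independent points meets every halfspace of probability at least $\gamma$, except with probability $e^{-t}$.
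- *Ellipsoid method* (Bubeck, 2015, Section 2.2). A convex function bounded in absolute value by $B$ on a Euclidean ball of dimension at most $K$ can be minimized over that ball to accuracy $\iota$ in $O(K^2\log(2B/\iota))$ iterations. Each iteration uses one value, one subgradient and $O(K^2)$ further operations.

We also record an elementary inequality. Let $s$ have independent $\mathrm{Gamma}(\alpha)$ entries, and let $\xi=\langle h,s-\alpha\mathbf 1\rangle$ with $h\neq0$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=\alpha\|h\|^2$ and $\mathbb E\xi^4\le(3\alpha^2+6\alpha)\|h\|^4$. Hölder's inequality gives
$$\mathbb E\,\xi_-=\tfrac12\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{2(\mathbb E\xi^4)^{1/2}}\ge c\|h\|,\qquad\text{with }c=\tfrac16\text{ if }\alpha=1.\tag{6}$$

From Section A.2 to Section A.6 we work in canonical coordinates.

### A.1 Proof of Theorem 1

Set $\delta_i=\sum_{l\ne i}\big(w_l-\frac{1-\theta}{K-1}\big)v_l$. Given $\theta$, the weights $(w_l)_{l\ne i}$ are exchangeable with sum $1-\theta$, so $\mathbb E[\delta_i\mid\theta]=0$. Moreover,
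$$x-\delta_i=\theta v_i+\frac{1-\theta}{K-1}(K\bar v-v_i),$$
which rearranges to (3).

If $s$ has independent $\mathrm{Gamma}(\alpha)$ entries, its sum has law $\mathrm{Gamma}(K\alpha)$ and is independent of $s/\langle\mathbf 1,s\rangle$, which is Dirichlet. Hence $Gw$ has the law of $s$. Since $(x,1)=Aw$, equation (4) holds with $\Delta_i=\sum_{l\ne i}(s_l-\alpha)(v_l,1)$. ∎

### A.2 Proof of Lemma 2

The entries $z_l=s_l-(s_l'+s_l'')/2$ are independent and centered. The second and third cumulants of $\mathrm{Gamma}(\alpha)$ are $\alpha$ and $2\alpha$. Hence $\mathbb Ez_l^2=\alpha(1+2/4)=\kappa$ and $\mathbb Ez_l^3=2\alpha(1-2/8)=\kappa$. All other moments of order two or three vanish by independence. ∎

### A.3 Proof of Lemma 3

We take $\zeta\le\min(\eta,1/200)$ small enough for Step 4 below. We then assume $n\ge C_1K^2$, with $C_1$ large in terms of $\alpha$ and $\zeta$. Note that $R_0\ge1$, $K\le\sqrt n$ and $M\ge c_\zeta n/\Lambda\ge c_\zeta n/\log n$, where $c_\zeta$ depends only on $\alpha$ and $\zeta$.

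**Step 1: sampling errors.** We show that, with probability at least $1-1/(4n)$,
$$\|\hat\Sigma^{\pm1}-I\|\le\zeta/R_0,\qquad\|m-\mathbf 1\|\le\zeta,\tag{7}$$
and that every evaluation of $Q_k(u)$ made by the algorithm satisfies
$$\|Q_k(u)-u\circ u\|_\infty\le\zeta\|u\|^2/R_0^2,\qquad\|Q_k(u)-u\circ u\|\le\zeta\|u\|^2/R_0.\tag{8}$$

Consider a real random variable $\xi$ with $\|\xi\|_{L^q}\le Cq^3$ for all $q\ge1$. By Markov's inequality with $q=20\log n$, it exceeds $C\log^3n$ in absolute value with probability at most $n^{-20}$. Truncating at that level changes its mean by $O(n^{-10})$, by Cauchy–Schwarz. Bernstein's inequality then shows that, except with probability $n^{-9}$, the average of $M$ independent copies differs from $\mathbb E\xi$ by at most
$$C\Big(\sqrt{\frac{\log n}M}+\frac{\log^4n}M\Big)\le C\sqrt{\frac{\log n}M}.\tag{9}$$

The entries of $z$ are independent, centered and subexponential, so $\|\langle u,z\rangle\|_{L^q}\le Cq\|u\|$. By Hölder's inequality, (9) applies to $\langle u,z\rangle^2z_l/(\kappa\|u\|^2)$ for each fixed $u\ne0$. It also applies to $Kw_l=\mathbb E[s_l\mid w]/\alpha$. Each argument of $Q_k$ is independent of $B_k$, and at most $n^2$ scalar averages are involved. A union bound therefore controls all of them.

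For $\hat\Sigma$, replace $z$ by $0$ when $\|z\|_\infty>C\log n$, an event of probability at most $n^{-20}$. This changes $\mathbb Ezz^\top$ by $O(n^{-10})$ in operator norm. After truncation, $\|z\|^2\le CK\log^2n$. Also, $\mathbb E\|z\|^2\langle u,z\rangle^2\le CK\|u\|^2$ by Cauchy–Schwarz. The matrix Bernstein inequality gives, except with probability $n^{-9}$,
$$\|\hat\Sigma-I\|\le C\Big(\sqrt{\frac{K\log n}M}+\frac{K\log^3n}M\Big)\le C\sqrt{\frac{K\log n}M}.$$

Let $\nu=\zeta\Lambda/\big((2+4\sqrt\kappa)^2K\big)$. Since $(\log n)/n$ is decreasing,
$$\frac{\log n}M\le\frac{\Lambda(\log C_1+2\log K)}{c_\zeta C_1K^2}\le\frac{2+\log C_1}{c_\zeta C_1}\cdot\frac{\Lambda^2}{K^2}.$$
For large $C_1$, all the scalar errors are thus at most $\nu$, and $\|\hat\Sigma-I\|\le\sqrt K\nu$. Finally, $\nu\le\zeta/R_0^2$ and $\sqrt K\nu\le\zeta/(2R_0)$. Together with Lemma 2, this gives (7) and (8).

**Step 2: every vertex dominates a seed.** We have $\mathbb Ee^{0.95|z_l|}<\infty$. For $y\ge0$ we also have
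$$\Pr(z_l\ge y)\ge\Pr(s_l\ge y+1)\Pr(s_l'+s_l''\le2)\ge ce^{-1.1y}.$$
Choose $L=1.1\log K+C\ge\Lambda$ so that $\Pr(|z_l|>L)\le1/(4K)$. Consider the event
$$z_i\ge1.5L,\qquad\|z_{-i}\|_\infty\le L,\qquad\|z_{-i}\|^2\le4\kappa K.\tag{10}$$
The last two conditions each fail with probability at most $1/4$, and they are independent of the first. So (10) has probability at least $cK^{-1.82}\ge cn^{-0.91}$. Except with probability $K\exp(-cMn^{-0.91})\le1/(4n)$, every $i\in[K]$ has a seed satisfying (10). From now on we assume this, as well as (7) and (8).

**Step 3: the perturbation contracts.** Fix $i$. Call $u$ *$R$-aligned* if
$$u_i>0,\qquad\|u_{-i}\|_\infty\le\tfrac34u_i,\qquad\|u_{-i}\|\le Ru_i.$$
This property is invariant under positive scaling.

Take a seed satisfying (10) and scale it so that $z_i=1$. Then $\|z_{-i}\|_\infty\le2/3$ and $\|z_{-i}\|\le R_0/2$. By (7), $\|\hat\Sigma^{-1}z-z\|\le2\zeta$. Hence the starting vector is $R_0$-aligned.

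Now let the current iterate $u$ be $R$-aligned with $R\le R_0$, and scale it so that $u_i=1$. Then $\|u\circ u\|\le\|u\|\le1+R\le2R_0$. By (8), $Q_k(u)-u\circ u$ has maximum norm at most $4\zeta$ and Euclidean norm at most $2\zeta(1+R)$. In particular $\|Q_k(u)\|\le4R_0$, so (7) gives $\|(\hat\Sigma^{-1}-I)Q_k(u)\|\le4\zeta$. Therefore
$$\hat\Sigma^{-1}Q_k(u)=u\circ u+g,\qquad\|g\|_\infty\le8\zeta,\qquad\|g\|\le2\zeta R+6\zeta.$$
Entry $i$ of this vector is at least $1-8\zeta\ge0.96$. The other entries are at most $9/16+8\zeta$ in absolute value, and their Euclidean norm is at most $(3/4+2\zeta)R+6\zeta$. The next iterate is thus $R'$-aligned with
$$R'=\tfrac45R+7\zeta\le R_0.$$
Since $(4/5)^TR_0\le\zeta$, the final iterate is $36\zeta$-aligned.

**Step 4: selection.** Let $(u,a)$ be any pair produced by the algorithm, and let $\bar u=u/\|u\|$. From $u^\top\hat\Sigma u=1$, (7) and (8),
$$\|u-\bar u\|=O(\zeta),\qquad\|a-\bar u\circ\bar u\|=O(\zeta),\qquad\langle u,a\rangle=\sum_l\bar u_l^3+O(\zeta),$$
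with absolute constants. We choose $\zeta$ so that every $O(\zeta)$ term in this step is at most $\eta^2$ in absolute value.

The pair built in Step 3 has $\|\bar u-e_i\|=O(\zeta)$. Hence $\langle u,a\rangle\ge1-O(\zeta)\ge1-\eta^2$, and it passes the first test.

Conversely, suppose that a pair passes the first test. Then $\max_l\bar u_l\ge\sum_l\bar u_l^3\ge1-2\eta^2$, so $\|\bar u-e_l\|\le2\eta$ for some $l$. It follows that $\|u-e_l\|\le3\eta$ and $\|a-e_l\|\le5\eta$.

For two such pairs, $\langle u,a'\rangle$ exceeds $1/2$ if their indices $l$ agree, and is below $1/2$ otherwise. The scan therefore keeps exactly one pair for each index. ∎

### A.4 Proof of Lemma 4

Write $w^j=s^j/\langle\mathbf 1,s^j\rangle$, where all entries of all the $s^j$ are independent $\mathrm{Gamma}(\alpha)$ variables. By (6) and the Paley–Zygmund inequality, there is $c_1\in(0,1)$ such that, for every $h$,
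$$\Pr\big(\langle h,s-\alpha\mathbf 1\rangle\le-c_1\|h\|\big)\ge c_1.\tag{11}$$
Set $\eta_0=c_1/(2\alpha)$.

We first define the good event. Let $C_2$ be a large constant, and choose $\tau$ so that $\Pr(s_i\le\tau)=C_2(K+t)/N$. The assumption on $N$ makes this probability at most $1/2$, so
$$\tau\le C\big((K+t)/N\big)^{1/\alpha}.$$
Let $J=\{j:s^j_i\le\tau\}$. By Chernoff's bound, $|J|\ge C_2(K+t)/2$ except with probability $e^{-C_2(K+t)/8}$. Given $J$, the vectors $(s^j_{-i})_{j\in J}$ are independent copies of $s_{-i}$; this is the independence in (4). For $C_2$ large, the net theorem shows that, with overall probability at least $1-e^{-K-t}$, these vectors meet every halfspace of probability at least $c_1$. We work on this event.

Let $\psi$ be admissible, and write $\psi=\psi_ie_i+h$ with $h_i=0$. If $h=0$, then $\psi_i\neq0$, nonnegativity on the sample forces $\psi_i>0$, and we are done. Assume $h\ne0$. Since $p_i=0$,
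$$0\ge\langle\psi,p\rangle=\langle h,p\rangle\ge\frac K{K-1}\langle\mathbf 1,h\rangle-\eta_0\|h\|.$$
Hence $\langle\mathbf 1,h\rangle\le\eta_0\|h\|$.

On the event in (11) we have $\langle h,s\rangle\le\alpha\langle\mathbf 1,h\rangle-c_1\|h\|$. If $\langle\mathbf 1,h\rangle\ge0$, the right side is at most $-c_1\|h\|/2$, and $\|h\|_*\le(1+\eta_0)\|h\|$. If $\langle\mathbf 1,h\rangle<0$, it is at most $-\min(\alpha,c_1)\|h\|_*$. In both cases, the halfspace
$$\{s_{-i}:\langle h,s\rangle\le-c_2\|h\|_*\}$$
has probability at least $c_1$, for a constant $c_2>0$. It therefore contains $s^j_{-i}$ for some $j\in J$. For this $j$,
$$0\le\langle\psi,s^j\rangle\le\psi_is^j_i-c_2\|h\|_*.$$
This gives $\psi_i>0$ and $\|h\|_*\le\psi_i\tau/c_2$. ∎

### A.5 Proof of Theorem 5

Fix $\eta=\min(1/100,\eta_0/50)$ and take $\zeta$ from Lemma 3. Let $w^j$, $j\in\mathcal N$, be the weights of the observations used in Step 4. We work on the intersection of three events:

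- the event of Lemma 3;
- the events of Lemma 4 for these weights and all $i\in[K]$;
- the event that $w_i^j\ge2\iota$ for all $i$ and $j$.

The second fails with probability at most $Ke^{-K-t}\le e^{-t}$. For the third, write $w_i=s_i/G$ and use $\Pr(s_i<n^{-4/\alpha})\le Cn^{-4}$ and $\Pr(G>n)\le2^{K\alpha}e^{-n/2}$. By a union bound, it fails with probability at most $1/(2n)$. The total failure probability is at most $e^{-t}+1/n$.

**The line meets the facet near its centroid.** Fix $i$, let $a=a^{(i)}$, and define
$$b=a-\frac{\langle\mathbf 1,a\rangle}K\,m,\qquad b^*=e_i-\frac1K\mathbf 1,\qquad p=m-\frac{m_i}{b_i}\,b.$$
If $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, then
$$b-b^*=\Pi(a-e_i)-\frac{\langle\mathbf 1,a\rangle}K(m-\mathbf 1).$$
Since $|\langle\mathbf 1,a\rangle|/K\le\|a\|/\sqrt K\le1$, we get $\|b-b^*\|\le6\eta$. As $b_i^*\in[1/2,1]$, this gives $0.44\le b_i\le2$. Note also that $\langle\mathbf 1,b\rangle=0$ and $p_i=0$.

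We have $p^{(i)}=\mathbf 1-b^*/b_i^*$ and $\|b^*\|\le1$, so
$$\|p-p^{(i)}\|\le\|m-\mathbf 1\|+\frac{m_i}{b_i}\|b-b^*\|+\Big|\frac{m_i}{b_i}-\frac1{b_i^*}\Big|\le\eta+14\eta+30\eta\le\eta_0.$$

**The output is admissible.** The true facet corresponds to
$$\varphi^*=\frac1{b_i}\Big(e_i-\frac{m_i}K\mathbf 1\Big).$$
It satisfies $\langle\varphi^*,m\rangle=0$, $\langle\varphi^*,a\rangle=1$ and $\|\varphi^*\|\le4$, so it is feasible for (5). Its value is
$$\Phi(\varphi^*)=\frac{m_i/K-\min_jw_i^j}{b_i}\le\frac{m_i}{Kb_i}-\iota.$$
The computed point $\varphi$ therefore has $\Phi(\varphi)\le m_i/(Kb_i)$.

The output is $\hat f_i(x)=\langle\psi,w\rangle$ with $\psi=\varphi+\Phi(\varphi)\mathbf 1$. By the definition of $\Phi$, it is nonnegative at every $w^j$. The constraints of (5) give $\langle\psi,b\rangle=1$ and $\langle\psi,m\rangle=K\Phi(\varphi)$. Hence $\psi\ne0$ and
$$\langle\psi,p\rangle=K\Phi(\varphi)-m_i/b_i\le0.$$
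So $\psi$ is admissible. By Lemma 4, after division by $\psi_i>0$,
$$\hat f_i(x)=\langle e_i+h^{(i)},w\rangle,\qquad h_i^{(i)}=0,\qquad\|h^{(i)}\|_*\le C\Big(\frac{K+t}n\Big)^{1/\alpha}.\tag{12}$$
Finally, $K(\hat f_i-\beta_i)(x)=\mathbb E[\langle h^{(i)},s\rangle\mid w]/\alpha$. By Jensen's inequality, its $L^2$ norm is at most $C\|h^{(i)}\|_*$.

**Running time.** Steps 1 to 3 take $O(n^2K)$ operations. The feasible set of (5) is a ball in an affine subspace, for the inner product defined by $\hat\Sigma$. On the event above, $|\Phi(\varphi)|\le\|\varphi\|\le6$ on this ball. A value and a subgradient of $\Phi$ cost $O(nK)$ operations. We run a fixed number $O(K^2\log n)$ of ellipsoid iterations on each program, and stop the algorithm if Step 3 does not keep exactly $K$ pairs. The $K$ programs then cost $O(nK^4\log n)$ operations. ∎

### A.6 Proof of Corollary 6

Let $\rho=\sum_i\|h^{(i)}\|_*$, with $h^{(i)}$ as in (12). We first show that if $\rho\le1/4$, then $\hat S$ is a simplex and
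$$\mathrm{TV}(P_{\hat S},P_S)\le4\rho.\tag{13}$$
Let $H$ be the matrix with rows $h^{(i)}$ and let $W=I+H$. In the hyperplane $\langle\mathbf 1,w\rangle=1$, we have $S=\{w\ge0\}$ and $\hat S=\{Ww\ge0\}$.

**Mass left out.** The variable $s_i$ has density at most 1 and is independent of $\langle h^{(i)},s\rangle$. Hence
$$P_S(S\setminus\hat S)\le\sum_i\Pr\big(s_i<|\langle h^{(i)},s\rangle|\big)\le\sum_i\mathbb E|\langle h^{(i)},s\rangle|\le\rho.$$

**Volume.** The nuclear norm of $H$ is at most $\sum_i\|h^{(i)}\|\le\rho$. By Weyl's inequality, the moduli of the eigenvalues of $H$ sum to at most $\rho$. Therefore $|\det W|\ge1-\rho$.

Let $\lambda$ solve $W^\top\lambda=\mathbf 1$, that is, $\lambda-\mathbf 1=-\sum_i\lambda_ih^{(i)}$. Then $\|\lambda-\mathbf 1\|_*\le\rho\|\lambda\|_\infty$. This gives first $\|\lambda\|_\infty\le4/3$, and then $\|\lambda-\mathbf 1\|_*\le4\rho/3\le1/3$. In particular every $\lambda_i$ is positive, and
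$$\sum_i\log\lambda_i\ge\langle\mathbf 1,\lambda-\mathbf 1\rangle-\|\lambda-\mathbf 1\|^2\ge-2\rho.$$
The linear map $\mathrm{diag}(\lambda)W$ preserves $\langle\mathbf 1,\cdot\rangle$ and sends $\hat S$ onto $S$. So $\hat S$ is a simplex, and
$$\frac{\mathrm{vol}\,S}{\mathrm{vol}\,\hat S}=|\det W|\prod_i\lambda_i\ge1-3\rho.$$
By (2), the total variation error is at most $1-(1-\rho)(1-3\rho)\le4\rho$. This proves (13).

The probability bound in the corollary is trivial unless $n\ge CK(K+t)$ for a large constant $C$. In that case (12) holds with probability at least $1-e^{-t}-1/n$. It gives $\rho\le C'K(K+t)/n\le1/4$, and (13) applies. Integrating over $t$ and using $\mathrm{TV}\le1$ gives the bound in expectation. ∎

### A.7 Proof of Theorem 7

Suppose first that $K<20$. Take nested simplices $S'\subset S$ with volume ratio $1-1/(2n)$. Their laws are at total variation distance $1/(2n)$, so the laws of the two samples are at distance at most $1/2$. Under one of the two, any estimator has error at least $1/(4n)$ with probability at least $1/4$. This proves the claim for bounded $d$.

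Now let $q=\lfloor K/4\rfloor\ge5$, and define $r$ by
$$qr=\min\Big(\frac1{24},\frac{q^2}{160n}\Big).$$

**A family of simplices.** Let $\mathcal I=\{1,\dots,2q\}$ and $\mathcal J=\{2q+1,\dots,4q\}$. For $\Theta\in\{\pm1\}^{q\times q}$, let $U_\Theta$ be the $K\times K$ matrix whose $\mathcal I\times\mathcal J$ block is
$$\frac r{\sqrt{2q}}\ \Theta\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
and whose other entries vanish. All its rows and columns sum to zero, and its nonzero rows have norm $r$. Also $U_\Theta U_{\Theta'}=0$ for all $\Theta,\Theta'$.

Thus $A_\Theta=I+U_\Theta$ has determinant 1 and inverse $I-U_\Theta$. Its columns are the vertices of a simplex $S_\Theta$ in the hyperplane $\langle\mathbf 1,\cdot\rangle=1$, which we identify with $\mathbb R^d$. A uniform point of $S_\Theta$ is $X/\langle\mathbf 1,X\rangle$, where $X=A_\Theta s$ and $s$ has independent standard exponential entries.

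By the Gilbert–Varshamov bound, there is a set $\mathcal T$ of at least $e^{q^2/8}$ sign matrices, any two of which differ in at least $q^2/4$ entries.

**Separation.** Take distinct $\Theta,\Theta'\in\mathcal T$. Let $h^{(i)}$, $i\in\mathcal I$, be the rows of $U_\Theta-U_{\Theta'}$, and let $\rho=\sum_i\|h^{(i)}\|$. A row in which $\Theta$ and $\Theta'$ differ in $k$ places gives two rows of norm $2r\sqrt{k/q}\ge2rk/q$. Hence
$$qr\le\rho\le4qr\le1/6.$$
We have $A_{\Theta'}^{-1}A_\Theta=I+U_\Theta-U_{\Theta'}$. So the point drawn from $S_\Theta$ lies in $S_{\Theta'}$ exactly when $s_i\ge\langle h^{(i)},s\rangle_-$ for all $i\in\mathcal I$. Given $(s_l)_{l\in\mathcal J}$, this has probability $e^{-Y}$, where $Y=\sum_i\langle h^{(i)},s\rangle_-$.

Each $h^{(i)}$ sums to zero. So (6) gives $\mathbb EY\ge\rho/6$, and Minkowski's inequality gives $\mathbb EY^2\le\rho^2$. Therefore
$$\mathrm{TV}(P_{S_\Theta},P_{S_{\Theta'}})\ge\mathbb E(1-e^{-Y})\ge\frac\rho6-\frac{\rho^2}2\ge\frac{qr}{12}.\tag{14}$$

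**Information.** The vector $X$ has density $e^{-\langle\mathbf 1,X\rangle}$ on the cone $\{A_\Theta^{-1}X\ge0\}$. Compare it with the probability density
$$g(X)=\prod_{i\in\mathcal I}(1-r)\,e^{-X_i-(X_i)_-/r}\ \prod_{l\notin\mathcal I}e^{-X_l}\,\mathbb 1\{X_l\ge0\},$$
which does not depend on $\Theta$. For $l\notin\mathcal I$ we have $X_l=s_l\ge0$. For $i\in\mathcal I$ we have $X_i=s_i+\xi_i$, where $\xi_i$ is independent of $s_i$ and $\mathbb E\xi_i^2=r^2$. Since $s_i$ has density at most 1, $\mathbb E(X_i)_-\le r^2/2$. The Kullback–Leibler divergence of the law of $X$ from $g$ is therefore
$$\sum_{i\in\mathcal I}\Big(-\log(1-r)+\frac{\mathbb E(X_i)_-}r\Big)\le5qr.$$

Let $\Theta$ be uniform on $\mathcal T$. Mutual information is at most the average divergence from any fixed law, and each observation is a function of its vector $X$. So the mutual information between $\Theta$ and the sample is at most $5nqr\le q^2/32$. By Fano's inequality, any guess of $\Theta$ is wrong with probability at least
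$$1-\frac{q^2/32+\log2}{q^2/8}\ge\frac12.$$
By (14), an estimate at total variation distance less than $qr/24$ from $P_{S_\Theta}$ identifies $\Theta$. Hence, for some $\Theta$, the error is at least $qr/24\ge c\min(1,d^2/n)$ with probability at least $1/2$. ∎
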